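# Exact Common Force Capabilities of Planar Serial Arms in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When joint angles and link lengths are known only up to intervals, a robot can be relied on for the forces and velocities available in every admissible state. Interval methods bound these common capabilities through an interval Jacobian, which forgets the dependencies between its entries. This work studies the true capabilities of serial arms with $n$ revolute joints, independent intervals and no collision constraints.

For planar arms and intervals of any width, the common force set is computed exactly with polynomially many real operations. Worst-case joint torques under a given force are computed to $L$ bits in polynomial time. The underlying theorem is that the convex hull of the workspace of a planar arm with joint limits has only $O(n^4)$ boundary arcs.

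Two reductions from PARTITION delimit this result. Force feasibility is co-NP-hard for spatial arms. For planar arms in which some joints have zero speed, the largest disc of common velocities cannot be approximated within any factor unless P = NP. Nevertheless, for spatial arms with symmetric limits, $(1+\varepsilon)$-tight inner polyhedra are computed with polynomially many operations. For velocities, this cost also depends on a condition number.

## I. Introduction

A controller that commits a robot to an action needs to know that the action is feasible. It must decide this without knowing the robot's state precisely, because sensors and models are imperfect and the joints keep moving. The useful capabilities are therefore those shared by a whole set of states.

Pickard, Padois, Hladík and Daney [1] formulate this requirement for several models, including:

- the *kinetostatic model* $\mathbf J(\mathbf q)^T\mathbf f=\boldsymbol\tau$;
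- the *velocity model* $\mathbf J(\mathbf q)\dot{\mathbf q}=\mathbf v$;
- the *dynamic model* $\mathbf M(\mathbf q)\ddot{\mathbf q}+\mathbf c(\mathbf q,\dot{\mathbf q})+\mathbf g(\mathbf q)=\boldsymbol\tau$.

They enclose each matrix in an interval matrix and give inner approximations for the resulting interval linear systems. As they point out, the enclosure contains matrices that belong to no configuration. Even an exact solution of the interval system thus underestimates the robot. The usual remedy is subdivision [2], [3], but a uniform subdivision of joint space has exponentially many cells. Exact force polytope methods [4] treat one configuration at a time. This leaves the question of whether the true common capabilities can be computed efficiently.

The force problem is related to the maximum reach problem. Borcea and Streinu characterized maximum reach and gave polynomial algorithms for polygonal revolute chains, in both cases without joint limits [5], [6]. Ruler folding [7] and extremal flat spans of fixed-angle chains [8] are NP-hard, by reductions that use discrete choices at the joints.

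Dynamic programming with piecewise value functions is a standard tool on chains, and its difficulty is the number of pieces. Kolmogorov, Pock and Rolinek [9] bound this number for piecewise-linear total variation problems, and note that it could grow exponentially with piecewise-quadratic terms. Del Pia and Khajavirad [10] bound it for box-constrained quadratic programs on forests. These bounds do not cover trigonometric terms coupled by joint limits, for which no polynomial bound appears to have been known.

The main contribution of this work is such a bound. It gives the exact common force set, the maximum reach and the convex hull of the workspace of any planar arm with joint limits, using polynomially many real operations. Hardness results show that this tractability extends neither to spatial forces nor to planar velocities unless P = NP. Approximation schemes are given for those cases. They adapt two known ideas: propagating polytopes of fixed dimension [11] and propagating workspace grids [12].

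Section II fixes the notation and Section III defines the problems. Section IV contains the results and proofs. Section V revisits the example of [1].

## II. Notation

An interval is written $[x]=[\underline x,\overline x]$, and a box is a product of intervals. Without loss of generality, joint intervals lie in $[-2\pi,2\pi]$ and have width at most $2\pi$. The coordinate vectors are $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $\mathbf u(\alpha)=(\cos\alpha,\sin\alpha)$. The following terms are used.

1. A *sinusoid* is a function $c_0+c_1\cos\theta+c_2\sin\theta$. Two distinct sinusoids meet at most twice per period.
2. A *piecewise sinusoid* $H$ is continuous, $2\pi$-periodic, and equal to a sinusoid between consecutive breakpoints. It has a finite number $\beta(H)$ of breakpoints per period.
3. A *peak* of $H$ is a local maximizer $\theta$ with $H(\theta+s)<H(\theta)$ for all small $s>0$. The number of peaks per period is $\mu(H)$.
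4. The *sweep* of $H$ by an interval $[q]$ is $D_{[q]}H(\theta)=\max_{s\in[q]}H(\theta+s)$.
5. The *width* of a compact set $S$ along $\mathbf y$ is $\operatorname{wid}_{\mathbf y}S=\max_{\mathbf z\in S}\mathbf y\cdot\mathbf z-\min_{\mathbf z\in S}\mathbf y\cdot\mathbf z$.

Two cost measures are distinguished. An *operation* is an exact real arithmetic operation, comparison, square root or arctangent, or the sine or cosine of a bounded angle. *Time* refers to a Turing machine. In that model, input angles are rational multiples of $\pi$ and all other data are rational.

## III. Classes of Problems

### A. Arms

The end point of an arm is
$$
\mathbf r=\mathbf R_1\big(\mathbf p_1+\mathbf R_2(\mathbf p_2+\dots+\mathbf R_n\mathbf p_n)\big),
$$
where $\mathbf R_k$ is the rotation by $q_k$ about a given unit vector $\boldsymbol\omega_k$. A state is *admissible* if $q_k\in[q_k]$ and $\mathbf p_k$ lies in a given box, for every $k$. Collisions are ignored. The Jacobian $\mathbf J=\partial\mathbf r/\partial\mathbf q$ has columns $\mathbf J_k$.

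An arm is *planar* if $\boldsymbol\omega_k=\mathbf e_3$ and $\mathbf p_k=l_k\mathbf e_1$ with $l_k\in[l_k]\subset[0,\infty)$. The third coordinate is then dropped. Link $k$ has absolute angle $\phi_k=q_1+\dots+q_k$.

### B. The Force Problem

For torque limits with $\underline\tau_k<0<\overline\tau_k$, the common force set is
$$
\mathcal F=\{\mathbf f\mid \mathbf J^T\mathbf f\in[\boldsymbol\tau]\text{ in every admissible state}\}.
$$
The set $\Sigma_{\forall\exists}([\mathbf J]^T,[\boldsymbol\tau])$ of [1] is a subset of $\mathcal F$.

### C. The Velocity Problem

For speed limits $[\dot q_k]=[-w_k,w_k]$, the common velocity set is
$$
\mathcal V=\{\mathbf v\mid \text{in every admissible state, }\mathbf J\dot{\mathbf q}=\mathbf v\text{ for some }\dot{\mathbf q}\in[\dot{\mathbf q}]\}.
$$
It contains the set $\Omega_{\forall\exists}([\mathbf J],[\dot{\mathbf q}])$ of [1]. By separation, $\mathcal V$ is described by the inequalities
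$$
\mathbf y\cdot\mathbf v\le\sum_k w_k|\mathbf y\cdot\mathbf J_k|, \tag{1}
$$
taken over all admissible states and unit vectors $\mathbf y$. The radius $r^*$ of its largest ball is the minimum of the right-hand side.

## IV. Exact Sets and Inner Approximations

### A. Forces of Planar Arms

Put $g_k(\theta)=\max_{l\in[l_k]}l\cos\theta$ and define
$$
H_n=g_n,\qquad H_k=g_k+D_{[q_{k+1}]}H_{k+1}. \tag{2}
$$
Thus $H_k(\theta)$ is the farthest that links $k,\dots,n$ extend in a fixed direction when link $k$ makes the angle $\theta$ with it.

**Lemma 1 (One sweep).** *Let $H$ be a piecewise sinusoid, and let $\psi(\theta)$ be the largest maximizer of $H$ in $\theta+[q]$. Then $\psi$ is nondecreasing and $\psi(\theta+2\pi)=\psi(\theta)+2\pi$. The sweep is a piecewise sinusoid with*
$$
\beta(D_{[q]}H)\le\beta(H)+3\mu(H),
$$
*and it is computed with $O(1+\beta(H))$ operations.*

*Proof.* Suppose $\theta<\theta'$ and $\psi(\theta)>\psi(\theta')$. Both maximizers then lie in both windows, so their values agree. This contradicts the choice of $\psi(\theta')$. Periodicity is immediate.

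Assume that $H$ is not constant. Mark its breakpoints, peaks and strict local minima. Between two consecutive strict local minima, the rightmost maximizer is a peak. Hence there are at most $\beta(H)+2\mu(H)$ marks per period.

On each open interval between marks, $H$ is one sinusoid and is nondecreasing or strictly decreasing. While $\psi(\theta)$ lies in that interval, it equals $\theta+\overline q$ or $\theta+\underline q$, respectively. The sweep is then one sinusoid. While $\psi(\theta)$ stays at a peak, the sweep is constant. A largest maximizer interior to its window is a peak, so $\psi$ takes any other mark at only one point. As $\psi$ is monotone, all these preimages are intervals, and the bound follows.

The sweep is the maximum of $H(\theta+\underline q)$, $H(\theta+\overline q)$ and the value of the highest peak in the window. The last is a step function, found by a linear-time sliding-window scan. Merge the three functions and join adjacent equal pieces. If the window covers a period, the sweep is simply $\max H$. ∎

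Every piece might contain a peak, so Lemma 1 alone gives an exponential bound for (2). The next lemma is the key step. It shows that two neighbouring peaks single out a subchain pointing backwards, and that the same subchain cannot be singled out too often.

**Lemma 2 (Number of peaks).** *For every planar arm and every $k$,*
$$
\mu(H_k)\le(4n+1)\Big(1+\frac{n(n+1)}2\Big).
$$

*Proof.* It suffices to treat $H_1$, since $H_k$ is the function $H_1$ of a shorter arm. For $\mathbf x\in\mathbb R^n$, write $q_k(\mathbf x)=x_k-x_{k-1}$. Call $\mathbf x$ feasible if $q_k(\mathbf x)\in[q_k]$ for $2\le k\le n$. The coordinate $x_1$ is free. Put $G(\mathbf x)=\sum_kg_k(x_k)$, and let $\mathbf 1_{ij}$ be the indicator vector of $\{i,\dots,j\}$.

*Step 1: ordered local maxima.* Let $\psi_k$ be the map of Lemma 1 for $H_k$ and $[q_k]$. To an angle $\theta$ assign the configuration
$$
x_1=\theta,\qquad x_k=\psi_k(x_{k-1}).
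$$
It is feasible and $G(\mathbf x)=H_1(\theta)$. Each coordinate is nondecreasing in $\theta$ and grows by $2\pi$ over a period. If two such configurations agree at one index, they agree at all later indices.

Let $\theta$ be a peak. For feasible $\mathbf x'$ near $\mathbf x$,
$$
G(\mathbf x')\le H_1(x_1')\le G(\mathbf x).
$$
Moreover, $G(\mathbf x')<G(\mathbf x)$ if $\mathbf x'\ge\mathbf x$ and $\mathbf x'\ne\mathbf x$. To see this, let $k$ be the first index with $x_k'>x_k$. For $k=1$, use the definition of a peak. For $k>1$, we have $H_k(x_k')<H_k(x_k)$, because $x_k$ is the largest maximizer in their common window.

*Step 2: classes.* Group the configurations of the peaks in $[0,2\pi)$ by the integer vector $(\lfloor 2x_k/\pi\rfloor)_k$. Each entry is nondecreasing and grows by at most four, so there are at most $4n+1$ classes.

Fix a class. Its members differ by less than $\pi/2$ in each coordinate. There are also fixed $l_k\in[l_k]$ with $g_k(x_k)=l_k\cos x_k$ for all members. The smooth function
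$$
\widehat G(\mathbf x)=\sum_kl_k\cos x_k
$$
is at most $G$ and agrees with $G$ at the members. Both maximality properties of Step 1 therefore hold for $\widehat G$.

Define the torques $t_k(\mathbf x)=-\sum_{i\ge k}l_i\sin x_i$ for $1\le k\le n+1$. The torque $t_k$ is the derivative of $\widehat G$ along $\mathbf 1_{kn}$. Every member has $t_1=t_{n+1}=0$. For members $\mathbf x,\mathbf y$ and $2\le k\le n$,
$$
q_k(\mathbf x)<q_k(\mathbf y)\quad\Longrightarrow\quad t_k(\mathbf x)\le0\le t_k(\mathbf y), \tag{3}
$$
because joint $k$ can be increased in $\mathbf x$ and decreased in $\mathbf y$.

*Step 3: labels.* Let $\mathbf x\le\mathbf y$ be consecutive members, and put $d^*=\max_k(y_k-x_k)\in(0,\pi/2)$. Choose a maximal run of consecutive indices $i,\dots,j$ on which $y_k-x_k=d^*$. Label the pair by $(i,j)$.

If $i>1$, then $q_i(\mathbf x)<q_i(\mathbf y)$. If $j<n$, then $q_{j+1}(\mathbf y)<q_{j+1}(\mathbf x)$. Hence $\mathbf x+s\mathbf 1_{ij}$ and $\mathbf y-s\mathbf 1_{ij}$ are feasible for small $s>0$, and
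$$
t_i(\mathbf x)\le0\le t_i(\mathbf y),\qquad t_{j+1}(\mathbf y)\le0\le t_{j+1}(\mathbf x). \tag{4}
$$

Consider $\Gamma(s)=\sum_{k=i}^jl_k\cos(x_k+s)$, a sinusoid with no constant term. By Step 1, $\Gamma(s)<\Gamma(0)$ for small $s>0$. By (4),
$$
\Gamma'(d^*)=t_i(\mathbf y)-t_{j+1}(\mathbf y)\ge0.
$$
So $\Gamma$ attains its global minimum at some $s_0\in(0,d^*]$, and $\Gamma(s)=-\rho\cos(s-s_0)$ with $\rho>0$. Evaluating at $d^*<\pi/2$ gives
$$
\sum_{k=i}^jl_k\cos y_k<0. \tag{5}
$$

*Step 4: no label repeats.* Suppose that a later consecutive pair in the class also has label $(i,j)$. Let $\mathbf z\ge\mathbf y$ be its lower member, where $\mathbf z=\mathbf y$ is allowed. Applying (4) to both pairs gives
$$
t_i(\mathbf z)\le0\le t_i(\mathbf y),\qquad t_{j+1}(\mathbf y)\le0\le t_{j+1}(\mathbf z). \tag{6}
$$
Put $d_k=z_k-y_k\in[0,\pi/2)$. Let $m$ be the first index in $\{i,\dots,j\}$ with $d_m=0$, or $m=j+1$ if there is none. We show that the parts of the sum (5) with $k\ge m$ and with $k<m$ are both nonnegative.

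Suppose $m\le j$. The configurations $\mathbf y$ and $\mathbf z$ agree from index $m$ on, and so do their torques. By (6), $t_{j+1}(\mathbf y)=0$. Also $t_m(\mathbf y)=t_m(\mathbf z)=0$. For $m=i$ this follows from (6). For $m>i$ it follows from (3), since $q_m(\mathbf z)<q_m(\mathbf y)$.

The configuration $\mathbf y-s\mathbf 1_{mj}$ is feasible for small $s>0$, by Step 3 and, when $m>i$, by the last inequality. Since both end torques vanish, this move changes $\widehat G$ by
$$
(\cos s-1)\sum_{k=m}^jl_k\cos y_k.
$$
Local maximality forces this sum to be nonnegative.

Suppose now $m>i$. Whether $m\le j$ or $m=j+1$, we have $t_m(\mathbf y)\le0\le t_m(\mathbf z)$. For $0<s<\pi/2$, define
$$
\sigma_k(s)=\frac{t_k(\mathbf y)\cos s-t_k(\mathbf z)}{\sin s},
\qquad\text{so that}\qquad
\sigma_k'(s)=\frac{t_k(\mathbf z)\cos s-t_k(\mathbf y)}{\sin^2s}.
$$
For $i\le k<m$, the addition formula for the sine gives
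$$
\sigma_k(d_k)-\sigma_{k+1}(d_k)
=l_k\frac{\sin(y_k+d_k)-\sin y_k\cos d_k}{\sin d_k}
=l_k\cos y_k .
$$
Summing over $k$,
$$
\sum_{k=i}^{m-1}l_k\cos y_k
=\sigma_i(d_i)-\sigma_m(d_{m-1})+\sum_{k=i+1}^{m-1}\big(\sigma_k(d_k)-\sigma_k(d_{k-1})\big). \tag{7}
$$
The signs of the end torques give $\sigma_i(d_i)\ge0\ge\sigma_m(d_{m-1})$. Next, $d_k-d_{k-1}=q_k(\mathbf z)-q_k(\mathbf y)$. If this difference is positive, (3) gives $\sigma_k'\ge0$. If it is negative, (3) gives $\sigma_k'\le0$. In all cases $\sigma_k(d_k)\ge\sigma_k(d_{k-1})$, so (7) is nonnegative.

This contradicts (5). There are $n(n+1)/2$ labels, so each class has at most $1+n(n+1)/2$ members. ∎

The quantity $\sigma_k$ plays the role of the Riccati variable in the classical Sturm comparison argument.

**Theorem 1 (Exact planar capabilities).** *For a planar arm with arbitrary joint and length intervals, the following hold.*

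1. *The convex hull of the admissible end points is bounded by $O(n^4)$ circular arcs and segments. The hull and the maximum reach $\max\|\mathbf r\|$ are computed with $O(n^5)$ operations.*
2. *The set $\mathcal F$ is bounded by $O(n^6)$ arcs of conics or lines, and is computed with polynomially many operations. Its largest disc centred at the origin has radius*
$$
\min_j\frac{\min(\overline\tau_j,|\underline\tau_j|)}{\max H_j}. \tag{8}
$$
3. *For a given force and known point masses at the ends of the links, the exact range of each static joint torque, including gravity, is computed with $O(n^5)$ operations.*

*Proof.* Each $g_k$ has at most two breakpoints. By Lemmas 1 and 2, each step of (2) adds $O(n^3)$ breakpoints. Hence $\beta(H_k)=O(n^4)$, and all the $H_k$ are obtained with $O(n^5)$ operations.

Let $W_j$ be the set of admissible vectors from joint $j$ to the end point. The angle $\phi_j$ ranges over $[\phi_j]=[q_1]+\dots+[q_j]$, independently of the later joints. So the support function of $W_j$ is
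$$
h_j(\alpha)=\max_{\mathbf z\in W_j}\mathbf z\cdot\mathbf u(\alpha)=(D_{[\phi_j]}H_j)(-\alpha).
$$
It also has $O(n^4)$ pieces. A piece $c_0+\mathbf c\cdot\mathbf u(\alpha)$ describes a boundary arc with centre $\mathbf c$ and radius $c_0$, possibly a point. Consecutive arcs are joined by segments. The largest norm in $W_j$ is $\max H_j$. Taking $j=1$ proves the first claim.

Write $\mathbf f=\rho\,\mathbf u(\alpha+\pi/2)$ with $\rho\ge0$. The torque at joint $j$ is $\rho\,\mathbf z\cdot\mathbf u(\alpha)$ with $\mathbf z\in W_j$. Therefore
$$
\mathbf f\in\mathcal F\iff
\rho\,\max_j\max\Big\{\frac{h_j(\alpha)}{\overline\tau_j},\frac{h_j(\alpha+\pi)}{|\underline\tau_j|}\Big\}\le1. \tag{9}
$$
The $2n$ functions in (9) have $O(n^5)$ breakpoints in total. Between consecutive breakpoints they meet pairwise at most twice, unless they coincide, so their upper envelope has $O(n)$ pieces there. On each piece, equality in (9) is the polar equation of a conic or a line. Maximizing over $\alpha$ gives (8).

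With gravity, the torque at joint $j$ is $\sum_{k\ge j}l_k\,\mathbf u(\phi_k)\times\mathbf f_k$. Here $\mathbf f_k$ is the known sum of $\mathbf f$ and the force supporting masses $k,\dots,n$. Writing $\mathbf f_k=\rho_k\mathbf u(\alpha_k+\pi/2)$ turns the $k$th term into $\rho_kl_k\cos(\phi_k-\alpha_k)$. Its maximum is found from (2) and one further sweep, with lengths $\rho_k[l_k]$ and intervals $[q_k]-\alpha_k+\alpha_{k-1}$, where $\alpha_0=0$. Negating all the $\mathbf f_k$ gives the minimum. ∎

Rounding can destroy the structure used in Lemma 2, so finite precision needs a separate argument.

**Theorem 2 (Finite precision).** *For a planar arm and a rational force $\mathbf f$, the maximum reach and the extreme values of each $(\mathbf J^T\mathbf f)_j$ are computable within $2^{-L}$ in time polynomial in $L$ and the input length.*

*Proof.* Measure angles in units of $\pi$. The number $K=1+4\sum_k\overline l_k$ bounds the values and Lipschitz constants of all $H_k$. We use the fact that first-order sentences over the reals, with rational polynomials and a fixed number of variables, are decidable in polynomial time [13].

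Suppose a periodic piecewise polynomial $P$ with rational data is within $\eta$ of $H_{k+1}$. Let $\tilde g$ be a piecewise Taylor approximation within $\eta$ of $g_k$. Then
$$
\widetilde H(\theta)=\tilde g(\theta)+\sup_{s\in[q_{k+1}]}P(\theta+s)
$$
is within $2\eta$ of $H_k$. By the cited fact, in polynomial time we can evaluate $\widetilde H$ within $\eta$, and test whether it stays within a given distance of a polynomial on an interval.

Starting from the four quadrants, process each interval $I$ as follows.

- Evaluate $\widetilde H$ within $\eta$ at the ends and midpoint of $I$. If $|I|\le\eta/K$, accept the midpoint value as a constant piece.
- Otherwise, interpolate the three values by a sinusoid and approximate it within $\eta$ by a rational polynomial $S$.
- Accept $S$ if $|S-\widetilde H|\le12\eta$ on $I$. If not, bisect $I$.

Every accepted piece is within $14\eta$ of $H_k$.

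For nodes $0,\pm h$ in radians, the interpolation basis is
$$
b_0=\frac{\cos\theta-\cos h}{1-\cos h},\qquad b_\pm=\frac12\Big(1-b_0\pm\frac{\sin\theta}{\sin h}\Big).
$$
Each function has absolute value at most one when $|\theta|\le h\le\pi/4$. If $H_k$ has no breakpoint inside $I$, it follows that $|S-H_k|\le3\cdot3\eta+\eta$, so $S$ is accepted. Thus only $O(n^4)$ intervals are bisected at each of $O(\log(K/\eta))$ depths.

The interpolation coefficients are $O(K^3/\eta^2)$. The new approximation therefore has encoding length polynomial in $n$ and $\log(K/\eta)$, independently of the size of $P$. Each step multiplies the error by at most 14, so the $n$ steps cost only $O(n)$ additional bits of precision. Finally, approximate $\rho$ and $\alpha$ and evaluate $\rho h_j(\alpha)$, $-\rho h_j(\alpha+\pi)$ and $\max H_1$ by the same means. ∎

### B. Forces of Spatial Arms

The reductions use the NP-complete problem PARTITION [14]: given positive integers $a_1,\dots,a_N$ in binary, decide whether some signed sum $\sum\pm a_i$ vanishes. Put $A=\sum a_i$. The resulting hardness is of the weak kind.

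**Theorem 3 (Spatial hardness).** *Fix $\delta>0$. For spatial arms with exactly known links and joint intervals of width at most $\delta$, testing $\mathbf f\in\mathcal F$ is co-NP-hard. Computing the maximum joint torque or the maximum reach within $2^{-L}$, with $L$ in unary, is NP-hard.*

*Proof.* For a small rational constant $c$, put $\eta=cA^{-3}$, $t=\pi c\eta^2A^{-5}$ and $b_i=\eta a_i/2$. Take $n=2N+1$ and $\mathbf p_k=\lambda_k\mathbf e_3$, where
$$
\lambda_{2i-1}=2,\qquad\lambda_{2i}=-1\quad(1\le i\le N),\qquad\lambda_n=\eta^{-2}.
$$
Odd joints have axis $\mathbf e_1$ and interval $[-3t,3t]$. Joint $2i$ has interval $[-t,t]$ and the rational unit axis
$$
(\alpha_i,\gamma_i,0)=\frac{(1-b_i^2,\ 2b_i,\ 0)}{1+b_i^2}.
$$

Write $q_{2i}=ts_i$ and $\sum_{j\le k}q_j\boldsymbol\omega_j=t(x_k,y_k,0)$. Then
$$
\mathbf R_1\cdots\mathbf R_k\mathbf e_3=\mathbf e_3+t(y_k,-x_k,0)+O(n^2t^2).
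$$
A unit vector $\mathbf z$ satisfies $z_3=1-\|\mathbf z-\mathbf e_3\|^2/2$. With $\Lambda=\sum_k\lambda_k$, the height $r_3$ of the end point therefore satisfies
$$
\frac{2(r_3-\Lambda)}{t^2}=-\sum_k\lambda_k(x_k^2+y_k^2)+O(\eta^{-2}n^4t).
$$
Now $x_{2i}=x_{2i-1}+\alpha_is_i$, which gives
$$
x_{2i}^2-2x_{2i-1}^2=2\alpha_i^2s_i^2-(x_{2i-1}-\alpha_is_i)^2.
$$
Also $|y_k|\le\eta A$, $\alpha_i^2=1+O(\eta^2a_i^2)$, and $y_n/\eta=\sum a_is_i+O(\eta^2A^3)$. Substituting,
$$
\frac{2(r_3-\Lambda)}{t^2}=Q(\mathbf s)-\sum_i(x_{2i-1}-\alpha_is_i)^2-\eta^{-2}x_n^2+O(c/A), \tag{10}
$$
where $Q(\mathbf s)=2\sum s_i^2-(\sum a_is_i)^2$. For every $\mathbf s\in[-1,1]^N$, the odd joints can make the other squares in (10) vanish, using angles of magnitude at most $3t$.

If a partition exists, then $\max Q=2N$. Otherwise, put $e=\sum(1-|s_i|)$. Then $2\sum s_i^2\le2N-2e$ and $|\sum a_is_i|\ge1-Ae$. Considering $e\ge1/(2A)$ and $e<1/(2A)$ separately gives $\max Q\le2N-1/(4A)$.

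For small $c$, a computable rational threshold $T$ therefore separates the two cases for $\max r_3$, with a margin of order $t^2/A$. All numbers have polynomial encoding length.

For $\mathbf f=-\mathbf e_2$, the first torque is $\mathbf f\cdot(\mathbf e_1\times\mathbf r)=r_3>0$. Take $[\tau_1]=[-T,T]$ and all other limits larger in magnitude than $\sum|\lambda_k|$. Then $\mathbf f\in\mathcal F$ exactly when no partition exists.

For the reach, prepend a locked joint and a link $K\mathbf e_3$. Since $0\le\|K\mathbf e_3+\mathbf r\|-K-r_3\le\|\mathbf r\|^2/K$, a large $K$ of polynomial encoding length preserves the gap. ∎

Relative approximation remains possible, however narrow or wide the intervals are.

**Lemma 3 (Propagation).** *Fix $D$ and $d$. Apply $n$ affine maps in succession to a given point of $\mathbb R^D$. Suppose that each map has at most $d$ parameters of its own, ranging over intervals. Suppose also that its coefficients have degree at most $d$ in each parameter, as polynomials or, for joint angles, as trigonometric polynomials. Let $Z$ be the set of final points.*

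*For $0<\varepsilon\le1$, with $\operatorname{poly}(n,1/\varepsilon)$ operations one can find $Z'\subseteq Z$ of size $O((n/\varepsilon)^{(D-1)/2})$ such that, for all $\mathbf y$,*
$$
\max_{\mathbf z\in Z}\mathbf y\cdot\mathbf z\le\max_{\mathbf z\in Z'}\mathbf y\cdot\mathbf z+\varepsilon\operatorname{wid}_{\mathbf y}Z'. \tag{11}
$$

*Proof.* We use the kernel theorem [15], [16]. Every finite $S\subset\mathbb R^D$ has a subset of size $O(\eta^{-(D-1)/2})$ whose width in every direction is at least $1-\eta$ times that of $S$. This subset is found with $\operatorname{poly}(|S|,1/\eta)$ operations.

By Markov's inequality, a polynomial $T$ of bounded degree on an interval $I$ satisfies
$$
|T'|\le C(\max_IT-\min_IT)/|I|.
$$
The same holds for trigonometric polynomials, by a half-angle substitution on each quarter of $I$. A uniform grid of $O(1/\eta)$ points thus loses at most $\eta(\max_IT-\min_IT)$ in the maximum.

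First replace the parameter intervals by such grids, one at a time. Then propagate the finite set of points, replacing it by a kernel after every map. There are at most $(d+1)n$ replacements.

Each replacement lowers the final maximum along $\mathbf y$ by at most $\eta\operatorname{wid}_{\mathbf y}Z$. For a grid, freeze the other parameters of a maximizer. For a kernel, freeze the later parameters, which makes the objective an affine function of the intermediate point. In both cases, the resulting function takes its values in $\mathbf y\cdot Z$.

With $\eta=\varepsilon/(3(d+1)n)$, the total loss is at most $(\varepsilon/3)\operatorname{wid}_{\mathbf y}Z$. Applying this to $\pm\mathbf y$ gives $\operatorname{wid}_{\mathbf y}Z\le3\operatorname{wid}_{\mathbf y}Z'$, and (11) follows. ∎

**Theorem 4 (Spatial inner approximations).** *For any spatial arm and $0<\varepsilon\le1$, the following are computed with $\operatorname{poly}(n,1/\varepsilon)$ operations.*

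1. *For symmetric torque limits, a polyhedron $P$ with $O(n^2/\varepsilon)$ facets such that $P\subseteq\mathcal F\subseteq(1+\varepsilon)P$.*
2. *For each joint $j$, an interval containing the range of $(\mathbf M\ddot{\mathbf q}+\mathbf c+\mathbf g)_j$, with at most $1+\varepsilon$ times its width. The range is taken over independent boxes of $\mathbf q,\dot{\mathbf q},\ddot{\mathbf q}$, link vectors and link inertial parameters.*

*Proof.* The column
$$
\mathbf J_j=\mathbf R_1\cdots\mathbf R_{j-1}\big(\boldsymbol\omega_j\times\mathbf R_j(\mathbf p_j+\mathbf R_{j+1}(\mathbf p_{j+1}+\cdots))\big)
$$
is obtained from the origin by $n$ affine maps of $\mathbb R^3$, one per link. Lemma 3 with $\varepsilon/2$ gives a set $Z_j'$ of $O(n/\varepsilon)$ true columns. By (11), the first claim holds for
$$
P=\{\mathbf f\mid(1+\varepsilon)|\mathbf z\cdot\mathbf f|\le\overline\tau_j\ \text{for all } j \text{ and }\mathbf z\in Z_j'\}.
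$$

For the second claim, use the Newton–Euler equations in spatial vector form [17], with frame $k$ at the distal end of link $k$:
$$
\mathbf v_k=\mathbf X_k\mathbf v_{k-1}+\mathbf s_k\dot q_k,\qquad
\mathbf a_k=\mathbf X_k\mathbf a_{k-1}+\mathbf s_k\ddot q_k+\mathbf v_k\times\mathbf s_k\dot q_k,
$$
$$
\tau_j=\sum_{k\ge j}\mathbf z_k^T(\mathbf I_k\mathbf a_k+\mathbf v_k\times^*\mathbf I_k\mathbf v_k).
$$
Here $\mathbf v_0=0$ and $\mathbf a_0$ represents gravity. The vectors $\mathbf z_k$ are given by $\mathbf z_k=0$ for $k<j$, $\mathbf z_j=\mathbf s_j$, and $\mathbf z_k=\mathbf X_k\mathbf z_{k-1}$ for $k>j$.

The transform $\mathbf X_k$, joint screw $\mathbf s_k$ and inertia $\mathbf I_k$ involve only the parameters of link $k$. For fixed parameters, $(\mathbf v_k,\mathbf a_k,\mathbf z_k)\in\mathbb R^{18}$ is updated affinely. So is the vector formed by its monomials of degree at most three and the partial sum of $\tau_j$. Apply Lemma 3 with $\varepsilon/2$ to this vector, along the last coordinate and its negative. ∎

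The exponent in the second claim is large, so that claim is of theoretical interest only.

### C. Velocities

**Theorem 5 (Planar velocity hardness).** *Fix $\delta>0$. For planar arms with unit links, joint intervals of width at most $\delta$ and $w_k\in\{0,1\}$, deciding whether $r^*=0$ is NP-hard. If instead all $w_k$ and all joint interval widths must be positive, approximating $r^*$ within a factor $2^n$ is NP-hard.*

*Proof.* Take $n=2N+2$ and $t=\pi c/(NA)$ for a small rational constant $c$. Joint 1 and the even joints are *driven*. They have $w_k=1$ and the exact angles
$$
q_1=0,\quad q_2=\tfrac\pi2+a_1t,\quad q_{2i}=\pi+a_it\ \ (2\le i\le N),\quad q_n=\tfrac\pi2.
$$
The other joints have $w_k=0$ and interval $-\pi+[-2At,2At]$.

Write $\phi_{2i}=\pi/2+\xi_i$ and $\phi_{2i+1}=-\pi/2+\xi_i'$, and put $\xi_0'=0$. The admissible states are exactly those with
$$
\xi_i=\xi_{i-1}'+a_it,\qquad|\xi_i'-\xi_i|\le2At.
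$$
For small $c$, all $|\xi_i|$ and $|\xi_i'|$ are at most one. The first link is horizontal. Links $2i$ and $2i+1$ together rise by $\cos\xi_i-\cos\xi_i'$. The last link rises by $\sin\xi_N'$.

The choices $\xi_i'=\pm\xi_i$ are admissible and realize every signed sum $\xi_N'=t\sum\pm a_i$. If a partition exists, some state therefore puts all driven joints and the end point on the horizontal axis. All driven columns of $\mathbf J$ are then vertical, so $r^*=0$.

Conversely, suppose $r^*\le1/4$ and take a minimizer of the right-hand side of (1). There is a unit vector $\boldsymbol\nu$ such that $|\boldsymbol\nu\cdot\mathbf d|\le2r^*$ for every displacement $\mathbf d$ between driven joints or the end point. The first link gives $|\nu_1|\le2r^*$, so $|\nu_2|\ge1/2$. Each rise listed above is then $O(r^*)$.

It follows that $\xi_i'=\pm\xi_i+O(\sqrt{r^*})$ and $\xi_N'=O(r^*)$. Hence some signed sum satisfies $t|\sum\pm a_i|=O(N\sqrt{r^*})$. If no partition exists, this gives $r^*\ge c't^2/N^2$ for a constant $c'>0$.

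Finally, changing every joint bound and speed limit by at most $\eta\le1$ changes $r^*$ by $O(n^3\eta)$. Taking $\eta$ to be a small multiple of $4^{-n}t^2/n^5$ proves the second statement. ∎

The obstacle in Theorem 5 is proximity to a singularity. It is measured by
$$
\kappa=\Big(\sum_kw_k\Big)\Big(\sum_k\max\|\mathbf p_k\|\Big)\Big/r^*.
$$

**Theorem 6 (Velocity inner approximation).** *For a planar or spatial arm with $r^*>0$ and for $0<\varepsilon\le1$, a polytope $P$ with $P\subseteq\mathcal V\subseteq(1+\varepsilon)P$ is computed with $\operatorname{poly}(n,\kappa,1/\varepsilon)$ operations.*

*Proof.* Scale both sums in $\kappa$ to one. Start from the triples $(\mathbf y,\mathbf 0,0)$ with $\|\mathbf y\|=1$. For $k=n,\dots,1$, apply
$$
(\mathbf y,\mathbf z,c)\mapsto\big(\mathbf R_k\mathbf y,\ \mathbf R_k(\mathbf p_k+\mathbf z),\ c+w_k|\mathbf y\cdot(\boldsymbol\omega_k\times(\mathbf p_k+\mathbf z))|\big).
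$$
The final triples give exactly the inequalities $\mathbf y\cdot\mathbf v\le c$ of (1).

Use the norm $\|\mathbf y\|+\|\mathbf z\|+|c|$. On reachable triples, step $k$ is $(1+w_k)$-Lipschitz in the triple and $O(1)$-Lipschitz in the parameters. Also $\prod_k(1+w_k)\le e$.

Sample the initial sphere and all parameters at spacing $\eta$. After each step, keep one triple per grid cell of side $\eta$. At most $O(\eta^{-7})$ triples are kept, and every true final triple is within $\zeta=Cn\eta$ of a kept one, for an absolute constant $C$.

Let $P'$ be defined by the kept inequalities and $\|\mathbf v\|_\infty\le1$. Then $\mathcal V\subseteq P'$. Points of $P'$ violate (1) by at most $2\zeta$, so $P'\subseteq(1+2\zeta/r^*)\mathcal V$. The least kept value $r'$ of $c$ lies in $[r^*,r^*+\zeta]$. Halve $\eta$ until $2\zeta\le\varepsilon(r'-\zeta)$, and return $P=P'/(1+\varepsilon)$. The procedure stops with $1/\eta=O(n\kappa/\varepsilon)$. ∎

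### D. Summary

| Problem | Exact computation | $(1+\varepsilon)$ inner approximation, symmetric limits |
|---|---|---|
| Planar forces | polynomial (Theorems 1, 2) | exact set available |
| Spatial forces | co-NP-hard (Theorem 3) | $\operatorname{poly}(n,1/\varepsilon)$ operations (Theorem 4) |
| Velocities | NP-hard already in the plane (Theorem 5) | $\operatorname{poly}(n,\kappa,1/\varepsilon)$ operations (Theorem 6) |

## V. Applications

### A. The Three-Link Manipulator

The kinetostatic example of [1] has lengths $(0.328,0.394,0.1385)\pm0.0001$ m, angles $(0,-1.5708,1.8675)\pm0.01$ rad and torque limits $\pm(87,87,12)$ Nm. There, the interval Jacobian certifies a disc of radius $85.16$ N and an axis-parallel square of half-side $67.35$ N.

The true values can be found by hand. We have $\max H_3=0.1386$, while $\max H_1$ and $\max H_2$ are at most $0.8608$. Formula (8) gives the radius $12/0.1386\approx86.58$ N.

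For the square, joints 1 and 2 allow at least $87/(0.8608\sqrt2)>71$ N. Since $\phi_3\in[0.2667,0.3267]$, joint 3 gives the half-side
$$
\frac{12}{0.1386\,(\cos0.3267+\sin0.3267)}\approx68.28\ \text{N}.
$$
On this narrow box, the values of [1] are within 2% of the optimum.

### B. Unbounded Loss from an Interval Jacobian

The loss is not always small. Take one link with $l\in[1,2]$, $q\in\pi/4\pm\delta$ for small $\delta$, and torque limits $\pm1$. In the direction $\mathbf u(\pi/4)$, the set $\mathcal F$ extends to $1/(2\sin\delta)$.

Any interval Jacobian also admits the link vector $(2,1)/\sqrt2$, which belongs to no state when $\delta$ is small. It therefore certifies a force of at most $2$ in this direction. The ratio is unbounded as $\delta\to0$, even if the range of every Jacobian entry is exact.

## VI. Conclusion

For planar serial arms, the dependency problem can be removed entirely from the force capability at polynomial cost. The proof rests on a bound for the number of ordered local maxima of the arm's extension. The same bound solves the planar maximum reach problem with joint limits.

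Spatial forces and planar velocities are hard to compute exactly, even over narrow joint boxes. With symmetric limits, both admit arbitrarily tight inner approximations at polynomial cost, provided in the velocity case that the condition number is polynomially bounded.

The exponents obtained here are upper bounds, and no implementation or timing is reported. The true worst-case number of arcs remains to be determined, as does the exact complexity of planar statics with uncertain link masses.

## References

[1] J. K. Pickard, V. Padois, M. Hladík, and D. Daney, "Efficient set-based approaches for the reliable computation of robot capabilities," arXiv:2104.00279, 2021.

[2] J.-P. Merlet, "Interval analysis for certified numerical solution of problems in robotics," *Int. J. Appl. Math. Comput. Sci.*, 2009.

[3] M. Gouttefarde, D. Daney, and J.-P. Merlet, "Interval-analysis-based determination of the wrench-feasible workspace of parallel cable-driven robots," *IEEE Trans. Robotics*, vol. 27, 2011.

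[4] A. Skuric, V. Padois, and D. Daney, "On-line force capability evaluation based on efficient polytope vertex search," arXiv:2011.05226, 2020.

[5] C. S. Borcea and I. Streinu, "Extremal configurations of hinge structures," arXiv:0812.1375, 2008.

[6] C. S. Borcea and I. Streinu, "Extremal reaches in polynomial time," in *Proc. Symp. Computational Geometry*, 2011, pp. 472–480.

[7] J. Hopcroft, D. Joseph, and S. Whitesides, "On the movement of robot arms in 2-dimensional bounded regions," *SIAM J. Comput.*, vol. 14, 1985.

[8] M. Soss, *Geometric and Computational Aspects of Molecular Reconfiguration*, Ph.D. thesis, McGill University, 2001.

[9] V. Kolmogorov, T. Pock, and M. Rolinek, "Total variation on a tree," arXiv:1502.07770, 2015.

[10] A. Del Pia and A. Khajavirad, "Treewidth and the complexity of box-constrained quadratic programs," arXiv:2609.35595, 2026.

[11] V. Yu. Protasov, "The joint spectral radius and invariant sets of linear operators," *Fundam. Prikl. Mat.*, vol. 2, 1996.

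[12] I. Ebert-Uphoff and G. S. Chirikjian, "Efficient workspace generation for binary manipulators with many actuators," *J. Robotic Systems*, vol. 12, 1995.

[13] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[15] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *J. ACM*, vol. 51, 2004.

[16] T. M. Chan, "Faster core-set constructions and data-stream algorithms in fixed dimensions," *Comput. Geom.*, vol. 35, 2006.

[17] R. Featherstone, *Rigid Body Dynamics Algorithms*. Springer, 2008.
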